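\documentclass[12pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Scalar curvature from ORC in sparse graphs]{Scalar curvature from Ollivier-Ricci curvature in sparse random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cu}{\mathrm{c}}
\newcommand{\fl}{\mathrm{f}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\SORC}{SORC}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}[section]
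\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Hickok and Blumberg proved that a weighted sum of Ollivier-Ricci curvatures converges to scalar curvature on random geometric graphs with $N$ nodes and connection threshold $N^{-\alpha}$, where $\alpha<1/(6n)$ and $n$ is the dimension. Such graphs have mean degree above $N^{5/6}$. We describe the same statistic whenever the mean degree diverges, however slowly. Up to a vanishing error, it is the sum of the scalar curvature, an offset that does not depend on the manifold, and an asymptotically Gaussian term of mean zero. The offset can be cancelled by comparing two subgraphs. The corrected statistic converges at a node exactly when $\alpha<1/(n+4)$. For $n\ge4$, its local averages converge uniformly at every diverging mean degree, and in particular for all $\alpha<1/n$.
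\end{abstract}

\maketitle

\section{Introduction}

At a small distance $\epsilon$, the curvature of a Riemannian manifold $M$ appears as a correction of relative size $\epsilon^2$ to Euclidean geometry. The scalar curvature $S$ corrects the volume of a ball, and the Ricci curvature corrects the cost of moving one ball onto a nearby one. Ollivier \cite{ollivier} turned the second fact into a definition that makes sense on a weighted graph. The Ollivier-Ricci curvature (ORC) of an edge of weight $w(x,y)$ is
\[
\kappa_G(x,y)=1-\frac{W_1^G(\mu_x^G,\mu_y^G)}{w(x,y)},
\]
where the numerator is the cost of transporting the neighbors of $x$ to the neighbors of $y$.

A natural test of this definition is to sample $N$ points from an $n$-dimensional manifold, join those within distance $\epsilon=N^{-\alpha}$, and ask whether the curvature of $M$ can be read from the graph. Van der Hoorn et al.\ \cite{hoorn} gave the first positive answer. Garc\'ia Trillos and Weber \cite{gtw} obtained rates for a modified graph metric, and Arnaudon, Li, and Petko \cite{alp} treated non-uniform sampling. For one-hop neighborhoods, the results of \cite{hoorn,gtw} need $\alpha<1/(3n)$. Hickok and Blumberg \cite{hb} passed from edges to nodes. They introduced the scalar Ollivier-Ricci curvature
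\begin{equation}\label{eq:sorc}
\SORC_G(x)=\frac1{\deg(x)}\sum_{y\sim x}w(x,y)^2\kappa_G(x,y)
\end{equation}
and showed that, at a random node,
\[
\hS(x):=c_n\epsilon^{-4}\SORC_G(x),\qquad c_n:=2(n+2)^2,
\]
is a consistent estimator of $S(x)$ if $\alpha<1/(6n)$.

The proofs in \cite{hoorn,gtw,hb} replace each neighborhood by a ball in $M$, and they need the sampling error to be smaller than the curvature term. This forces every neighborhood to contain a large power of $N$ nodes. It leaves open what ORC measures in a sparse graph, where the sampling error is far larger than the curvature term.

\subsection*{Contributions}

We answer this question for the statistic \eqref{eq:sorc}. Let $k=Nv_n\epsilon^n/\vol(M)$, where $v_n$ is the volume of the Euclidean unit ball; $k$ is asymptotic to the mean degree. We assume only that $\epsilon\to0$ and $k\to\infty$. This covers every $\alpha<1/n$, as well as graphs that are too sparse to be connected. Let $b_n(k)$ be the expected value of \eqref{eq:sorc} in the Poisson geometric graph on $\R^n$ with threshold $1$ and mean degree $k$.

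\begin{theorem}[Theorem \ref{thm:main}]\label{thm:intro1}
There are constants $\sigma_n,\gamma>0$, depending only on $n$, such that at a random node $x_N$,
\[
\hS(x_N)=S(x_N)+\frac{c_nb_n(k)}{\epsilon^2}+\frac{c_n\sigma_n}{\epsilon^2\sqrt k}\,Z_N+O(\epsilon^\gamma+k^{-\gamma}).
\]
Here $Z_N$ has mean zero given the position of $x_N$, and it converges in distribution to a standard normal variable.
\end{theorem}

The two middle terms may diverge, but the first does not depend on $M$ and the second is centered, so both can be removed. For the offset we do not even need to know $b_n$. Form $G'$ by splitting the nodes at random into two halves and deleting the edges between them. Form $G''$ by deleting from $G$ all edges longer than $2^{-1/n}\epsilon$. These graphs have the same mean degree but different length scales. We define
\begin{equation}\label{eq:star}
\hS^*(x):=\frac{c_n}{\epsilon^4}\cdot\frac{\SORC_{G'}(x)-2^{2/n}\SORC_{G''}(x)}{1-2^{-2/n}},
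\end{equation}
which is again a weighted sum of one-hop Ollivier-Ricci curvatures of edges at $x$.

\begin{theorem}[Theorem \ref{thm:pointwise}]
Let $\epsilon=N^{-\alpha}$ with $0<\alpha<1/n$. At a random node, $\hS$ is consistent if and only if $\alpha<1/\max(n+4,2n-1)$, and $\hS^*$ is consistent if and only if $\alpha<1/(n+4)$. In these ranges the convergence is almost sure and uniform over all nodes.
\end{theorem}

For $n\ge6$, the corrected statistic therefore converges on graphs where the original one tends to $-\infty$. Averaging over nodes goes much further.

\begin{theorem}[Theorem \ref{thm:average}]
If $N\epsilon^{\max(n,4)}\to\infty$, then the averages of $\hS^*$ over the cells of a slowly refining partition of $M$ converge to $S$ uniformly, in probability. For $n\ge4$ the hypothesis says only that $k\to\infty$.
\end{theorem}

To prove Theorem \ref{thm:intro1}, we compare the graph with a random graph in flat space, so that the sampling error is present on both sides and cancels. There are two difficulties. A new node may be a shortcut for many transport paths, and we bound the mass that can use it (Lemma \ref{lem:shortcut}). Curvature also creates and destroys edges, and we use two slightly different scalings of normal coordinates, in each of which this effect has a known sign (Lemma \ref{lem:weights}).

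The closest expansion that we know is due to Hayashi, Nomoto, and Suzuki \cite{hns}. They compute the curvature correction to expected counts of three-node paths and triangles, and they cancel the flat term by a contrast of the two counts. Those statistics have explicit three-point kernels, whereas ORC is the value of an optimization problem on a growing number of points. The cancellation in \eqref{eq:star} is a form of Richardson extrapolation. Our treatment of the fluctuations follows the linearization method of del Barrio and Loubes \cite{dbl}.

\section{Background and Assumptions}

\subsection{Riemannian geometry and curvature}

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, with distance $d_M$, closed balls $B^M(x,r)$, and normalized volume measure $\mu$. We write $B(y,r)$ for a closed Euclidean ball and $\nu_y$ for the uniform probability measure on $B(y,1)$. The covariance matrix of $\nu_y$ is $I/(n+2)$.

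Fix $x\in M$, identify $T_xM$ with $\R^n$, and put $\Omega=B(0,5)$. Let $K(a,u)=\ip{R(a,u)u}{a}$, where $R$ is the curvature tensor at $x$. The function $K$ is quadratic in each argument, and
\[
K(a+ru,u)=K(a,u),\qquad \sum_iK(e_i,u)=\Ric(u,u),\qquad \sum_i\Ric(e_i,e_i)=S(x).
\]
For small $t>0$ we use the coordinates $z\mapsto\exp_x(tz)$ on $\Omega$, and we set
\[
d_t(a,b)=t^{-1}d_M(\exp_x(ta),\exp_x(tb)),\qquad d_0(a,b)=|a-b|.
\]
Then $d_t(0,a)=|a|$, and balls centered at $0$ are geodesically convex. The function $d_t^2$ is smooth in $(t,a,b)$, including at $t=0$, and it vanishes to second order on the diagonal. The usual expansion of the metric in normal coordinates gives
\begin{align}
d_t(a,b)&=|b-a|\Big(1-\frac{t^2}6K(a,u)+O(t^3)\Big),\qquad u=\frac{b-a}{|b-a|},\label{eq:dist}\\
d\vol&=t^n\Big(1-\frac{t^2}6\Ric(z,z)+O(t^3)\Big)\,dz,\label{eq:vol}
\end{align}
uniformly in $x$.

\subsection{Random geometric graphs}

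Let $X_1,X_2,\dots$ be independent with law $\mu$. The graph $G=G(N,\epsilon)$ has nodes $X_1,\dots,X_N$. Two distinct nodes are adjacent if their distance is at most $\epsilon=\epsilon_N$, and the edge has weight $w=d_M$. Our standing assumption is
\[
\epsilon\to0,\qquad k:=Nv_n\epsilon^n/\vol(M)\to\infty,
\]
and all estimates are asserted for $\epsilon$ sufficiently small and $k$ sufficiently large. Note that $1/N=o(\epsilon^2)$. We write $\E_x$ for expectation given $X_1=x$. Since the nodes are exchangeable, we may take the two halves in the definition of $G'$ to be the nodes of odd and of even index.

We use the small parameters
\[
\delta=\Big(\frac{\log^2k}{k}\Big)^{1/n},\qquad \eta=k^{-1/(n+3)}+\epsilon^2,\qquad \theta=\eta^{1/(2n+1)}.
\]
They satisfy $\delta\log^2k\le\eta$ and $\epsilon\le\sqrt\eta\le\theta$. An event is \emph{very likely} if it fails with probability at most $e^{-c\log^2k}$, which is smaller than every power of $1/k$. Unless we say otherwise, positive constants $c,C$ and implied constants depend only on $M$. By \eqref{eq:dist}, we can fix $C_0>0$ such that
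\begin{equation}\label{eq:C0}
\big|d_t(a,b)-|a-b|\big|\le C_0\epsilon^2|a-b|\qquad(0\le t\le2\epsilon,\ a,b\in\Omega).
\end{equation}

\subsection{Ollivier-Ricci curvature}

We keep the conventions of \cite{hb}. The measure $\mu_x^G$ is uniform on the neighbors of $x$, which do not include $x$. The Wasserstein distance $W_1^G$ uses the weighted shortest-path metric. We set $\SORC_G(x)=0$ if $x$ is isolated.

\begin{definition}
Add the origin to a Poisson process of intensity $k/v_n$ on $\R^n$. Join points at distance at most $1$, and weight each edge by its length. The \emph{flat offset} $b_n(k)$ is the expectation of $\SORC(0)$ in this graph.
\end{definition}

For comparison, we record the theorem that we are extending. Our proofs do not use it.

\begin{theorem}[{\cite[Theorem 5.8]{hb}}]
If $\epsilon=N^{-\alpha}$ with $0<\alpha<1/(6n)$ and $x_N$ is a random node, then $\hS(x_N)-S(x_N)\to0$ in probability.
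\end{theorem}

\subsection{Tools from probability}

Let $Z$ be a bounded function of independent variables $X_i$. The Efron--Stein inequality and its extension to higher moments \cite[Theorem 2]{bblm} give
\begin{equation}\label{eq:ES}
\var Z\le\sum_i\E(Z-Z^{(i)})^2,\qquad
\|Z-\E Z\|_q\le C_q\Big\|\Big(\sum_i(Z-Z_i')^2\Big)^{1/2}\Big\|_q\quad(q\ge2).
\end{equation}
Here $Z^{(i)}$ is any function of the variables other than $X_i$, and $Z_i'$ is the value of $Z$ after $X_i$ is replaced by an independent copy $X_i'$.

Write $\E_\Lambda$ for expectation over a Poisson process $\xi$ with finite, non-atomic intensity measure $\Lambda$. The Mecke equation \cite[Theorem 4.1]{lp} states that
\[
\E_\Lambda\sum_{p\in\xi}f(p,\xi)=\int\E_\Lambda f(p,\xi\cup\{p\})\,\Lambda(dp).
\]
For bounded $H$ and $\Lambda_r=(1-r)\Lambda_0+r\Lambda_1$, we also have the perturbation formula
\begin{equation}\label{eq:perturb}
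\E_{\Lambda_1}H-\E_{\Lambda_0}H=\int_0^1\!\!\int\E_{\Lambda_r}\big[H(\xi\cup\{p\})-H(\xi)\big]\,(\Lambda_1-\Lambda_0)(dp)\,dr;
\end{equation}
see \cite{mz} and \cite[Chapter 19]{lp}. It follows by differentiating $e^{-|\Lambda_r|}\sum_m\frac1{m!}\int H\,d\Lambda_r^{\otimes m}$ in $r$.

Finally, let $P$ be the binomial law with parameters $(m,p)$ and let $P'$ be the Poisson law with mean $mp$. By \cite[Theorem 1]{khj}, the relative entropy of $P$ with respect to $P'$ is at most $p^2/(1-p)$. Relative entropy dominates $\sum(\sqrt P-\sqrt{P'})^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:poisson}
|\E_Pf-\E_{P'}f|\le\frac p{\sqrt{1-p}}\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big).
\end{equation}

\section{The effect of one node on the Wasserstein distance}\label{sec:one}

In this section we compute the change in the transport cost when a node is inserted, with an error of $o(1/k)$ (Lemma \ref{lem:addone}). We will later vary the neighborhoods and the graph separately, so we do not require the neighborhoods to be determined by the graph.

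Fix $t\in[0,2\epsilon]$ and $\rho\in[1/2,2]$, and write $d=d_t$. We call $(t,\rho)$ a \emph{geometry}. Given a finite set $\cX\subset\Omega$, join $a,b\in\cX$ by an edge of length $d(a,b)$ whenever $d(a,b)\le\rho$. Let $D_\cX$ be the minimum of $7$ and the shortest-path distance. This is a metric even if the graph is disconnected.

A \emph{configuration} is a triple $\omega=(\cX,\cA,\cB)$, where $\cA,\cB$ are nonempty subsets of $\cX$. Let $\mu_\cA,\mu_\cB$ be the uniform probability measures on these sets, and let $W(\omega)$ be their $1$-Wasserstein distance for $D_\cX$. By Kantorovich duality, $W(\omega)$ is the maximum of $\int\phi\,d(\mu_\cB-\mu_\cA)$ over functions $\phi$ on $\cX$ that are $1$-Lipschitz for $D_\cX$. We call a maximizer a \emph{potential}. For $0<|y|\le3/2$, put
\[
Q_y(\omega)=|y|\big(|y|-W(\omega)\big).
\]
We write $W_1^E$ for the Euclidean Wasserstein distance.

\begin{definition}
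Let $L\ge1$. A configuration is \emph{$L$-regular for $y$} if:
\begin{enumerate}
\item[(R1)] each ball $B(z,\delta)$ with $|z|\le4$ contains between $1$ and $Lk\delta^n$ points of $\cX$;
\item[(R2)] $\cA\subset B(0,1+L\eta)$, $\big||\cA|-k\big|\le L\eta k$, and $W_1^E(\mu_\cA,\nu_0)\le L\eta$; the same holds for $\cB$ with the center $0$ replaced by $y$.
\end{enumerate}
\end{definition}

In statements about regular configurations, constants may depend on $L$. They do not depend on $y$ or on the geometry.

\subsection{Graph distances and potentials}

The first lemma is a local form of the quadratic distance estimate of Arias-Castro and Le Gouic \cite{acl}.

\begin{lemma}\label{lem:stretch}
If (R1) holds, then $d(a,b)\le D_\cX(a,b)\le d(a,b)+C\delta^2<7$ for all $a,b\in\cX\cap B(0,3)$.
\end{lemma}

\begin{proof}
We have $d(a,b)\le6$, and the lower bound follows from the triangle inequality. For the upper bound we may assume $d(a,b)>1/2$. Cut the geodesic from $a$ to $b$ into $20$ equal pieces, whose length lies in $[1/40,3/10]$. With $p_0=a$ and $p_{20}=b$, the function
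\[
(p_1,\dots,p_{19})\mapsto\sum_{i=1}^{20}d(p_{i-1},p_i)
\]
takes its minimum value $d(a,b)$ at the division points. Its second derivatives are uniformly bounded in a neighborhood of fixed size. Moving each division point to a point of $\cX$ within distance $\delta$ therefore increases it by $O(\delta^2)$. Consecutive points remain within distance $1/2$, so they form a path in the graph.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $\omega$ be $L$-regular for $y$, and let $U=B(0,1+L\eta)\cup B(y,1+L\eta)$. Then $W(\omega)=|y|+O(\eta)$, so $Q_y(\omega)=O(\eta)$. For every potential $\phi$, the function $|y|\phi-\ip y\cdot$ has oscillation $O(\theta)$ on $\cX\cap U$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:stretch} and \eqref{eq:C0} give $D_\cX(a,b)=|a-b|+O(\eta)$ on $\cX\cap U$. Since $W_1^E(\nu_0,\nu_y)=|y|$, the first claim follows from (R2).

The function $\tilde\phi(z)=\min_{a\in\cX\cap U}(\phi(a)+|z-a|)$ is $1$-Lipschitz on $\R^n$, and it equals $\phi+O(\eta)$ on $\cX\cap U$. By (R2) and the first claim,
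\[
\int_0^1\!\!\int\big(|y|-\ip y{\nabla\tilde\phi}\big)\,d\nu_{ry}\,dr=|y|-\int\tilde\phi\,d(\nu_y-\nu_0)=O(\eta).
\]
Put $\psi=|y|\tilde\phi-\ip y\cdot$. Almost everywhere, $|\nabla\psi|\le3$ and $|\nabla\psi|^2\le2|y|(|y|-\ip y{\nabla\tilde\phi})$. Let $m(r)$ be the oscillation of $\psi$ on $B(ry,1)$. Morrey's inequality with exponent $2n$ gives
\[
\int_0^1m(r)^{2n}\,dr\le C\int_0^1\!\!\int|\nabla\psi|^{2n}\,d\nu_{ry}\,dr\le C\eta.
\]
The function $m$ is $9$-Lipschitz, and its maximum $m_*$ on $[0,1]$ is at most $6$. Hence $m\ge m_*/2$ on a subinterval of length $m_*/18$, and $m_*^{2n+1}\le C\eta$. The balls $B(0,1)$ and $B(y,1)$ intersect, so $\psi$ has oscillation $O(\theta)$ on their union, and therefore on $U$.
\end{proof}

\subsection{Inserting a node}

A new node changes the metric even if it carries no mass. Lemma \ref{lem:stretch} bounds this effect by $O(\delta^2)$, which is too large for our purposes. We improve the bound by showing that little mass can pass through the new node.

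\begin{lemma}\label{lem:shortcut}
If $(\cX,\cA,\cB)$ is $L$-regular for $y$ and $z\in\Omega\setminus\cX$, then
\[
0\le W(\cX,\cA,\cB)-W(\cX\cup\{z\},\cA,\cB)\le C\delta^{n+1}\le C\eta/k.
\]
\end{lemma}

\begin{proof}
Write $D=D_\cX$ and $D'=D_{\cX\cup\{z\}}$, so that $D'\le D$ on $\cX$. Let $\pi$ be an optimal coupling for $D'$, and let $\Pi$ be the set of pairs $(a,b)$ in its support with $D'(a,b)<D(a,b)$. By Lemma \ref{lem:stretch}, the difference in the statement is at most $C\delta^2\pi(\Pi)$. We will show that $\pi(\Pi)\le C\delta^{n-1}$.

If $(a,b)\in\Pi$, then $d(a,b)>1/2$ and a shortest path from $a$ to $b$ passes through $z$. Thus $D'(a,b)\ge d(a,z)+d(z,b)$. For two pairs $(a,b),(a',b')\in\Pi$, exchanging the destinations cannot lower the cost, so
\[
D'(a,b)+D'(a',b')\le D'(a,b')+D'(a',b)\le d(a,b')+d(a',b)+C\delta^2.
\]
In terms of the excess $\ex(a,b)=d(a,z)+d(z,b)-d(a,b)\ge0$, this gives
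\begin{equation}\label{eq:excess}
\ex(a,b')+\ex(a',b)\le C\delta^2.
\end{equation}

Fix $(a',b')\in\Pi$. One of $a',b'$ is at distance at least $1/4$ from $z$. Suppose that it is $b'$; the other case is the same with $\cA$ and $\cB$ exchanged. Let $(a,b)\in\Pi$, and put $r=d(z,a)\le8$ and $r'=d(z,b')\in[1/4,8]$. Let $u,u'$ be the unit tangent vectors at $z$ of the minimizing geodesics to $a,b'$. The distance $d$ comes from a complete manifold (a rescaling of $M$, or $\R^n$) with sectional curvatures in $[-1,1]$. Toponogov's hinge comparison \cite[Chapter 2]{ce} gives
\[
\cosh d(a,b')\le\cosh(r+r')-\tfrac12\sinh r\,\sinh r'\,\|u+u'\|^2.
\]
With \eqref{eq:excess}, this implies $r\|u+u'\|^2\le C\delta^2$, and so $\|ru+ru'\|\le C\delta$. The exponential map at $z$ is uniformly Lipschitz on the ball of radius $8$. Hence $a$ lies within $C\delta$ of the geodesic of length $8$ that leaves $z$ in the direction $-u'$.

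This geodesic does not depend on $(a,b)$. The first coordinates of the pairs in $\Pi$ can therefore be covered by $O(1/\delta)$ balls of the kind in (R1), so there are $O(k\delta^{n-1})$ of them. Each has $\mu_\cA$-mass at most $2/k$. This bounds $\pi(\Pi)$. Finally, $k\delta^{n+1}=\delta\log^2k\le\eta$.
\end{proof}

For $z\in\Omega\setminus\cX$ and \emph{marks} $i,j\in\{0,1\}$, let $\omega+(z,i,j)$ be obtained by adding $z$ to $\cX$, to $\cA$ if $i=1$, and to $\cB$ if $j=1$. Define
\[
g_y(z,i,j)=i\ip yz-j\ip y{z-y}.
\]

\begin{lemma}\label{lem:addone}
Let $\omega$ be $L$-regular for $y$. Suppose that $|z|\le1+L\eta$ if $i=1$, and that $|z-y|\le1+L\eta$ if $j=1$. Then
\[
Q_y(\omega+(z,i,j))-Q_y(\omega)=\frac{g_y(z,i,j)}k+O\Big(\frac\theta k\Big).
\]
\end{lemma}

\begin{proof}
The configurations $\omega_0=\omega+(z,0,0)$ and $\omega_1=\omega+(z,i,j)$ are $2L$-regular and have the same metric. Let $\phi_0,\phi_1$ be potentials for them. Using each potential as a competitor in the other dual problem, we obtain
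\[
\int\phi_0\,d\Sigma\le W(\omega_1)-W(\omega_0)\le\int\phi_1\,d\Sigma,\qquad
\Sigma=j\,\frac{\mu_{\{z\}}-\mu_\cB}{|\cB|+1}-i\,\frac{\mu_{\{z\}}-\mu_\cA}{|\cA|+1}.
\]
The signed measure $\Sigma$ has total mass zero and total variation $O(1/k)$. By Lemma \ref{lem:potential},
\[
|y|\big(W(\omega_1)-W(\omega_0)\big)=\int\ip y\cdot\,d\Sigma+O(\theta/k).
\]
By (R2), the barycenters of $\cA$ and $\cB$ are $O(\eta)$ and $y+O(\eta)$, so the integral is $-g_y(z,i,j)/k+O(\eta/k)$. Lemma \ref{lem:shortcut} lets us replace $\omega_0$ by $\omega$.
\end{proof}

\subsection{Random configurations are regular}

Fix a constant $C_1$, depending only on $M$, that is large enough for the finitely many uses below. Let $E\subset B(0,3)$ be a unit ball or the intersection of two unit balls. We say that $\cY\subset\cX\cap B(0,3)$ \emph{approximates} $E$ if it is obtained from $\cX\cap E$ by adding or removing points within $C_1\epsilon^2$ of the bounding spheres, and by removing at most one other point.

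\begin{lemma}\label{lem:typical}
Let $\cX$ consist of at most two fixed points together with either a Poisson process on $\Omega$ or the part of an i.i.d.\ sample that falls in $\Omega$. Suppose that the intensity of the random points lies between $(1-C_1\epsilon^2)k/v_n$ and $(1+C_1\epsilon^2)k/v_n$. For a suitable constant $L$, it is very likely that (R1) holds and that
\begin{equation}\label{eq:riemann}
\Big|\frac1k\sum_{a\in\cY}f(a)-\frac1{v_n}\int_Ef\Big|\le C\eta
\end{equation}
for every $E$, every $\cY$ that approximates $E$, and every $1$-Lipschitz $f$ with $|f|\le1$. In that case $(\cX,\cA,\cB)$ is $L$-regular for $y$ whenever $\cA$ and $\cB$ approximate $B(0,1)$ and $B(y,1)$.
\end{lemma}

\begin{proof}
Take a $\delta/2$-net of $B(0,4)$ with $O(k)$ points. The balls of radii $\delta/2$ and $2\delta$ about these points have expected counts comparable to $k\delta^n=\log^2k$. Chernoff's bound and a union bound give (R1).

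Next, tile $\R^n$ by cubes of side $s=k^{-1/(n+3)}$. By Chernoff's bound, a cube that meets $B(0,3)$ contains $(1+O(\eta))ks^n/v_n$ points, except with probability $2e^{-cks^{n+2}}=2e^{-c/s}$. It is very likely that this holds for all $O(s^{-n})$ such cubes. Those that come within $C_1\epsilon^2$ of a given unit sphere have total volume $O(\eta)$, and $f$ varies by $O(s)$ on each cube. Summing over the cubes proves \eqref{eq:riemann}. Condition (R2) follows from \eqref{eq:riemann} and Kantorovich duality.
\end{proof}

We call $\cX$ \emph{typical} if the conclusions of Lemma \ref{lem:typical} hold.

We now connect configurations with the graph. Given $X_1=x$, put
\[
F=\epsilon^{-2}\SORC_G(x).
\]
If $a\sim x\sim y\sim b$, then the graph distance from $a$ to $b$ is at most $3\epsilon$. Hence $|F|\le3$, and $F$ depends only on the nodes in $B^M(x,4\epsilon)$. Take any geometry with $t\rho=\epsilon$ and $\rho\le5/4$. Let $\cX\ni0$ be the set of coordinates of the nodes in $\exp_x(t\Omega)$, and let $\cA$ and $\cB_y$ be the sets of neighbors of $0$ and $y$. Then
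\begin{equation}\label{eq:F}
F=\frac{\rho^{-2}}{|\cA|}\sum_{y\in\cA}Q_y(\cX,\cA,\cB_y).
\end{equation}
For $(t,\rho)=(\epsilon,1)$, Lemma \ref{lem:typical} applies by \eqref{eq:vol}, and the neighborhoods approximate unit balls by \eqref{eq:C0}. In particular, $F=O(\eta)$ when $\cX$ is typical.

\section{The expectation is a flat offset plus scalar curvature}\label{sec:mean}

This section proves the central estimate of the paper. We allow a small change in the argument of $b_n$ so that the estimate will apply to both halves of $G'$ when $N$ is odd.

\begin{proposition}\label{prop:mean}
Uniformly in $x\in M$ and in $k'$ with $|k'/k-1|\le\epsilon^2$,
\[
\E_xF=b_n(k')+\frac{\epsilon^2}{c_n}S(x)+O(\epsilon^2\theta).
\]
\end{proposition}

Since $k$ may grow very slowly, an atypical sample may have probability much larger than $\epsilon^2$. Every error term must therefore carry a factor $\epsilon^2$, including those that come from atypical samples.

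Choose a sign, which we keep until the end of the proof, and put
\[
\rho=1\pm C_0\epsilon^2,\qquad t=\epsilon/\rho.
\]
We compare the curved geometry $(t,\rho)$ with the flat geometry $(0,1)$, and we distinguish them by superscripts $\cu$ and $\fl$. By \eqref{eq:C0}, with the upper sign every flat edge is a curved edge, and with the lower sign every curved edge is a flat edge.

\subsection{Changing the edges and their weights}

\begin{lemma}\label{lem:weights}
Every configuration satisfies $\pm(Q_y^\cu-Q_y^\fl)\ge-C\epsilon^2$. If it is $L$-regular for $y$, then
\[
\pm\Big(Q_y^\cu-Q_y^\fl-\frac{\epsilon^2\Ric(y,y)}{6(n+2)}\Big)\ge-C\epsilon^2\sqrt\eta.
\]
\end{lemma}

\begin{proof}
A path in the graph with fewer edges is also a path in the other graph, and its two lengths differ by a factor $1+O(\epsilon^2)$. Both metrics are truncated at $7$, so $\pm(D_\cX^\cu-D_\cX^\fl)\le C\epsilon^2$. This proves the first claim.

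Let $v=y/|y|$ and $\zeta(z)=-\frac16\ip vzK(z,v)$. Then $\partial_v\zeta(z)=-\frac16K(z,v)$. For any unit vector $u$ it follows that $\partial_u\zeta(z)=-\frac16K(z,u)+O(|u-v|)$ on $\Omega$. We integrate this along an edge $(a,b)$ with direction $u$, on which $K(\cdot,u)$ is constant. By \eqref{eq:dist},
\[
d_t(a,b)=|b-a|+\epsilon^2\big(\zeta(b)-\zeta(a)\big)+O\big(\epsilon^2|b-a|(|u-v|+\epsilon)\big).
\]
We have $|u-v|\le\sqrt\eta+|u-v|^2/\sqrt\eta$ and $|b-a||u-v|^2=2(|b-a|-\ip v{b-a})$. Summing over the edges of a path $\Gamma$ from $a$ to $b$ with flat length $|\Gamma|^\fl\le8$ gives
\begin{equation}\label{eq:path}
|\Gamma|^\cu=|\Gamma|^\fl+\epsilon^2\big(\zeta(b)-\zeta(a)\big)+\epsilon^2\,O\Big(\sqrt\eta+\frac{|\Gamma|^\fl-\ip v{b-a}}{\sqrt\eta}\Big).
\end{equation}

In the graph with fewer edges, take an optimal coupling $\pi$ and a shortest path for each pair in its support. These paths have length less than $7$ by Lemma \ref{lem:stretch}. The $\pi$-average of $|\Gamma|^\fl$ is $|y|+O(\eta)$ by Lemma \ref{lem:potential} and \eqref{eq:C0}. The average of $\ip v{b-a}$ is $|y|+O(\eta)$ by (R2). The error in \eqref{eq:path} thus has average $O(\epsilon^2\sqrt\eta)$. Moreover,
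\[
\int\zeta\,d(\mu_\cB-\mu_\cA)=-\frac{|y|}6\int K(z,v)\,d\nu_0(z)+O(\eta)=-\frac{|y|\Ric(v,v)}{6(n+2)}+O(\eta).
\]
The same coupling and paths bound the cost in the other graph from above. Therefore
\[
\pm\Big(W^\cu-W^\fl+\frac{\epsilon^2|y|\Ric(v,v)}{6(n+2)}\Big)\le C\epsilon^2\sqrt\eta,
\]
and we multiply by $-|y|$.
\end{proof}

\subsection{Changing the neighborhoods and the intensity}

Consider a Poisson process on $M$ with intensity measure $(N-1)\mu$. By \eqref{eq:vol}, its intensity in our coordinates is
\begin{equation}\label{eq:lambda}
\lambda_1(z)=\frac k{v_n}\Big(1+\tau-\frac{\epsilon^2}6\Ric(z,z)+O(\epsilon^3)\Big),
\end{equation}
where $\tau=(1-1/N)\rho^{-n}-1=O(\epsilon^2)$ is a constant. Let $\lambda_0=k'/v_n$. For $0<|y|\le\max(1,\rho)$, we define two measures on $\Omega\times\{0,1\}^2$.
\begin{itemize}
\item Under $\Lambda_1$, the point $z$ has density $\lambda_1$ and marks $i=\one_{|z|\le\rho}$, $j=\one_{d_t(y,z)\le\rho}$.
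\item Under $\Lambda_0$, the point $z$ has density $\lambda_0$ and marks $i=\one_{|z|\le1}$, $j=\one_{|z-y|\le1}$.
\end{itemize}
Given a finite set $\xi$ of marked points, let $\omega=(\cX,\cA,\cB)$ be the result of adding them to the configuration $(\{0,y\},\{y\},\{0\})$. Put
\[
H_y^\cu(\xi)=\frac k{|\cA|}Q_y^\cu(\omega),\qquad H_y^\fl(\xi)=\frac k{|\cA|}Q_y^\fl(\omega).
\]
Both functions are bounded by $Ck$. Under each $\Lambda_r=(1-r)\Lambda_0+r\Lambda_1$, the sets $\cA$ and $\cB$ approximate $B(0,1)$ and $B(y,1)$. By Lemma \ref{lem:typical}, it is very likely that $\omega$ is $L$-regular for $y$.

\begin{lemma}\label{lem:marks}
Uniformly in $y$,
\[
\E_{\Lambda_1}H_y^\fl-\E_{\Lambda_0}H_y^\fl=\frac{\epsilon^2\Ric(y,y)}{3(n+2)}+O(\epsilon^2\theta).
\]
\end{lemma}

\begin{proof}
Insert a point $p=(z,i,j)$ that is marked by either of the two rules. If $\omega$ is regular, then $k/|\cA|=1+O(\eta)$, this factor changes by $O(1/k)$, and $Q_y^\fl=O(\eta)$. Irregular configurations contribute $O(ke^{-c\log^2k})$ to the expected change. Lemma \ref{lem:addone} therefore gives
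\[
\E_{\Lambda_r}\big[H_y^\fl(\xi\cup\{p\})-H_y^\fl(\xi)\big]=g_y(p)/k+O(\theta/k).
\]
The two densities differ by $O(k\epsilon^2)$, and the two marking rules disagree on a set of volume $O(\epsilon^2)$. Hence $\Lambda_1-\Lambda_0$ has total variation $O(k\epsilon^2)$. By symmetry, $\int g_y\,d\Lambda_0=0$. Formula \eqref{eq:perturb} now shows that the left side of the lemma equals
\[
\frac1k\int_{|z|\le\rho}\ip yz\lambda_1(z)\,dz-\frac1k\int_{d_t(y,y+w)\le\rho}\ip yw\lambda_1(y+w)\,dw+O(\epsilon^2\theta).
\]
The first term is $O(\epsilon^3)$, because the explicit part of \eqref{eq:lambda} is even. By \eqref{eq:dist}, the domain of the second integral differs by a set of volume $O(\epsilon^3)$ from
\[
\Big\{w:|w|\le\rho+\frac{\epsilon^2}6K\Big(y,\frac w{|w|}\Big)\Big\}.
\]
This set is symmetric under $w\mapsto-w$, and it differs from $B(0,1)$ by volume $O(\epsilon^2)$. Only the odd part of $w\mapsto\lambda_1(y+w)$ contributes on it, and that part is $-\frac k{v_n}\cdot\frac{\epsilon^2}3\Ric(y,w)+O(k\epsilon^3)$. The second term, with its sign, is thus
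\[
\frac{\epsilon^2}3\int\ip yw\Ric(y,w)\,d\nu_0(w)+O(\epsilon^3)=\frac{\epsilon^2\Ric(y,y)}{3(n+2)}+O(\epsilon^3).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:mean}}

Let $\widetilde\E_xF$ be the expectation when $X_2,\dots,X_N$ are replaced by the Poisson process above. The number of these points in $B^M(x,5\epsilon)$ changes from a binomial variable with success probability $O(\epsilon^n)$ to a Poisson variable with the same mean. Given that number, $F$ has the same law in both models. In both models $\|F\|_2=O(\eta)$, by Lemma \ref{lem:typical}. Applying \eqref{eq:poisson} to the conditional expectation of $F$, and using $n\ge2$, we get
\begin{equation}\label{eq:depoisson}
\E_xF-\widetilde\E_xF=O(\epsilon^n\eta)=O(\epsilon^2\eta).
\end{equation}

By \eqref{eq:F} and the Mecke equation,
\[
\widetilde\E_xF=\int_{|y|\le\rho}\frac{\lambda_1(y)}{k\rho^2}\,\E_{\Lambda_1}H_y^\cu\,dy,\qquad
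b_n(k')=\int_{|y|\le1}\frac{\lambda_0}k\,\E_{\Lambda_0}H_y^\fl\,dy.
\]
We apply Lemma \ref{lem:weights} under $\Lambda_1$. By its first claim, irregular configurations cause a one-sided error of only $O(k\epsilon^2e^{-c\log^2k})$. Combining this with Lemma \ref{lem:marks} gives
\[
\pm\Big(\E_{\Lambda_1}H_y^\cu-\E_{\Lambda_0}H_y^\fl-\frac{\epsilon^2\Ric(y,y)}{2(n+2)}\Big)\ge-C\epsilon^2\theta.
\]
Integrate against the nonnegative weight $\one_{|y|\le\rho}\lambda_1(y)/(k\rho^2)$. In $L^1$, this weight is within $O(\epsilon^2)$ of both $\one_{|y|\le1}\lambda_0/k$ and the density of $\nu_0$. We also have $\E_{\Lambda_0}H_y^\fl=O(\eta)$ by Lemma \ref{lem:potential}, and $\int\Ric(y,y)\,d\nu_0(y)=S(x)/(n+2)$. Hence
\[
\pm\Big(\widetilde\E_xF-b_n(k')-\frac{\epsilon^2}{c_n}S(x)\Big)\ge-C\epsilon^2\theta.
\]
The expression in parentheses does not depend on the sign that we chose. The two choices together bound its absolute value, and \eqref{eq:depoisson} completes the proof.\qed

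\section{Fluctuations of scalar Ollivier-Ricci curvature}\label{sec:fluct}

We return to the geometry $(\epsilon,1)$ and regard $F$ as a function of $\cX$ through \eqref{eq:F}. Define
\[
\ell(z)=\frac1{v_n}\int_{B(0,1)\cap B(z,1)}\ip y{y-z}\,dy.
\]
This function is continuous, it vanishes for $|z|\ge2$, and $\ell(0)=n/(n+2)>0$.

\begin{lemma}\label{lem:influence}
If $\cX\ni0$ is typical and $z\in\Omega\setminus\cX$, then
\[
F(\cX\cup\{z\})-F(\cX)=\ell(z)/k+O(\theta/k).
\]
\end{lemma}

\begin{proof}
After the insertion, each configuration in \eqref{eq:F} is a regular configuration with one marked point added. This includes the new term $y=z$, if there is one. All of the terms are therefore $O(\eta)$, so the new term and the change in $|\cA|$ contribute $O(\eta/k)$. By Lemma \ref{lem:addone}, the remaining change is
\[
\frac1{k|\cA|}\sum_{y\in\cA}\Big(\one_{|z|\le1}\ip yz+\one_{d_\epsilon(y,z)\le1}\ip y{y-z}\Big)+O(\theta/k).
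\]
Apply \eqref{eq:riemann} with $E=B(0,1)$ to the first summand, whose integral vanishes. Apply it with $E=B(0,1)\cap B(z,1)$ to the second.
\end{proof}

Given $X_1=x$, we call $B^M(x,5\epsilon)$ the \emph{window}. Put $z_i=\epsilon^{-1}\log_xX_i$ if $X_i$ is in the window. Otherwise, functions of $z_i$ are taken to be zero.

\begin{proposition}\label{prop:linear}
We have
\[
F-\E_xF=\frac1k\sum_{i=2}^N\big(\ell(z_i)-\E_x\ell(z_i)\big)+\mathcal R,\qquad\E_x\mathcal R^2\le C\theta^2/k.
\]
If $k\ge N^a$ for a fixed $a>0$, then also $\E_x|F-\E_xF|^q\le C_{q,a}k^{-q/2}$ for every $q\ge2$.
\end{proposition}

\begin{proof}
Let $Z=F-k^{-1}\sum_{i\ge2}\ell(z_i)$, and let $Z^{(i)}$ be its value when $X_i$ is deleted. The difference $Z-Z^{(i)}$ is bounded. It vanishes unless $X_i$ is in the window, which has probability $O(k/N)$. Independently of $X_i$, the other points are very likely to be typical, and then $Z-Z^{(i)}=O(\theta/k)$ by Lemma \ref{lem:influence}. The first inequality in \eqref{eq:ES} gives $\var Z\le Ck(\theta^2/k^2+e^{-c\log^2k})\le C\theta^2/k$.

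Now suppose that $k\ge N^a$. Outside an event whose probability is smaller than every power of $1/N$, all samples with one point deleted are typical, and only $O(k)$ indices have $X_i$ or $X_i'$ in the window. Lemma \ref{lem:influence} then gives $\sum_i(F-F_i')^2\le C/k$. This sum never exceeds $36N$, so the second inequality in \eqref{eq:ES} gives the moment bound.
\end{proof}

\begin{proposition}\label{prop:variance}
Let $F_i=\epsilon^{-2}\SORC_G(X_i)$. For every measurable $U\subset M$,
\[
\var\Big(\sum_{i=1}^N\one_U(X_i)F_i\Big)\le CN\mu(U).
\]
\end{proposition}

\begin{proof}
Inserting $X_N$ changes the sum by $\one_U(X_N)F_N+\sum_{i<N}\one_U(X_i)\Delta_i$, where $\Delta_i$ is the change in $F_i$. By \eqref{eq:ES} and exchangeability, it suffices to show that this has second moment $O(\mu(U))$. The first term does, since $|F_N|\le3$.

Let $m$ be the number of $i<N$ with $d_M(X_i,X_N)\le5\epsilon$. Only these indices can have $\Delta_i\ne0$, so
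\[
\E\Big(\sum_{i<N}\one_U(X_i)\Delta_i\Big)^2\le N\,\E\big[\one_U(X_1)\,m\,\Delta_1^2\big].
\]
Given $X_1$, the point $X_N$ is in the window with probability $O(k/N)$. Given such a pair $X_1,X_N$, we have $\E m^2=O(k^2)$, and Lemmas \ref{lem:typical} and \ref{lem:influence} give $\E\Delta_1^4=O(k^{-4})$. The conditional expectation of $m\Delta_1^2$ is thus $O(1/k)$, and the right side is $O(\mu(U))$.
\end{proof}

\section{Main Results}

\subsection{The expansion at a node}

Define positive constants $\sigma_n,\sigma_n^*$ by
\[
\sigma_n^2=\frac1{v_n}\int\ell(z)^2\,dz,\qquad
(\sigma_n^*)^2=\frac2{(1-2^{-2/n})^2v_n}\int\Big[\big(\ell(z)-\ell(2^{1/n}z)\big)^2+\ell(2^{1/n}z)^2\Big]dz.
\]

\begin{theorem}\label{thm:main}
Suppose that $\epsilon\to0$ and $k\to\infty$, and let $x_N$ be a uniformly random node. Then
\begin{align*}
\hS(x_N)&=S(x_N)+\frac{c_nb_n(k)}{\epsilon^2}+\frac{c_n\sigma_n}{\epsilon^2\sqrt k}\,Z_N+O(\theta),\\
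\hS^*(x_N)&=S(x_N)+\frac{c_n\sigma_n^*}{\epsilon^2\sqrt k}\,Z_N^*+O(\theta),
\end{align*}
where $\theta=(k^{-1/(n+3)}+\epsilon^2)^{1/(2n+1)}$ and the implied constants are deterministic. Given the position of $x_N$, each of $Z_N$ and $Z_N^*$ has mean zero. Each has variance tending to $1$ and converges in distribution to a standard normal variable.
\end{theorem}

\begin{proof}
Condition on the index of $x_N$, which we relabel as $1$, and on its position $x$. All estimates below are uniform in this conditioning. We have $\hS(x)=c_n\epsilon^{-2}F$, so the first expansion holds with $Z_N=\sqrt k\,(F-\E_xF)/\sigma_n$, by Proposition \ref{prop:mean}. By Proposition \ref{prop:linear}, $Z_N$ is within $O(\theta)$ in $L^2$ of a sum of independent centered variables of size $O(k^{-1/2})$. By \eqref{eq:vol},
\[
\E_x\ell(z_i)^2=(1+O(\epsilon^2))\,\sigma_n^2k/N,\qquad\E_x\ell(z_i)=O(k/N).
\]
Since $k/N\to0$, the variance of that sum tends to $1$, and Lindeberg's theorem applies.

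For the second expansion, write
\[
\hS^*(x)=\frac{c_n(F'-F'')}{(1-2^{-2/n})\epsilon^2},\qquad F'=\frac{\SORC_{G'}(x)}{\epsilon^2},\qquad F''=\frac{\SORC_{G''}(x)}{(2^{-1/n}\epsilon)^2}.
\]
The half of $G'$ that contains $x$ is a graph $G(N',\epsilon)$ with $|N'-N/2|\le1/2$, and $G''=G(N,2^{-1/n}\epsilon)$. Because $1/N=o(\epsilon^2)$, Proposition \ref{prop:mean} applies to both with the same value $k'=k/2$. The offsets cancel:
\[
\E_x(F'-F'')=(1-2^{-2/n})\frac{\epsilon^2}{c_n}S(x)+O(\epsilon^2\theta).
\]
Let $\chi_i=1$ if $X_i$ is in the same half as $x$, and let $\chi_i=0$ otherwise. By Proposition \ref{prop:linear}, after centering, $F'-F''$ is within $O(\theta/\sqrt k)$ in $L^2$ of the centered version of
\[
\frac2k\sum_{i=2}^N\big(\chi_i\ell(z_i)-\ell(2^{1/n}z_i)\big).
\]
The variance of this sum is asymptotic to $(1-2^{-2/n})^2(\sigma_n^*)^2/k$, and Lindeberg's theorem applies again.
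\end{proof}

\subsection{Thresholds for convergence at a node}

To decide when the correction is needed, we use the following bounds. They are proved in Appendix \ref{sec:appendix}, and no result about $\hS^*$ depends on them.

\begin{proposition}\label{prop:offset}
Let $\beta=\min(\frac12,\frac2{n-1})$. For large $k$, we have $|b_n(k)|\le Ck^{-\beta}\log^4k$. If $n\ge4$, then also $b_n(k)\le-ck^{-2/(n-1)}$.
\end{proposition}

\begin{theorem}\label{thm:pointwise}
Under the hypotheses of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item $\hS^*(x_N)-S(x_N)\to0$ in probability if and only if $N\epsilon^{n+4}\to\infty$.
\item If $\epsilon=N^{-\alpha}$, then $\hS(x_N)-S(x_N)\to0$ in probability if and only if
\[
\alpha<\frac1{\max(n+4,\,2n-1)}.
\]
\item If $\epsilon=N^{-\alpha}$ and either statistic converges in this sense, then its maximum error over all nodes tends to $0$ almost surely.
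\end{enumerate}
\end{theorem}

\begin{proof}
The quantity $\epsilon^2\sqrt k$ is a constant multiple of $(N\epsilon^{n+4})^{1/2}$. Suppose that it is bounded along a subsequence. By Theorem \ref{thm:main}, convergence of $\hS$ would force $Z_N+m_N\to0$ in probability along that subsequence, for some deterministic numbers $m_N$. This is incompatible with a normal limit. The same argument applies to $\hS^*$. If instead $\epsilon^2\sqrt k\to\infty$, then the random terms tend to zero. This proves (1).

It also reduces (2) to deciding whether $b_n(k)/\epsilon^2\to0$ when $\alpha<1/(n+4)$. By Proposition \ref{prop:offset}, this holds if $\beta(1-n\alpha)>2\alpha$, which is the stated condition. In the remaining case $1/(2n-1)\le\alpha<1/(n+4)$, we have $n\ge6$ and
\[
b_n(k)/\epsilon^2\le-c\,(N\epsilon^{2n-1})^{-2/(n-1)}\le-c.
\]

For (3), the conditional expectation of the error at a node, given its position, tends to zero uniformly. Fix $a_0>0$. By the moment bound in Proposition \ref{prop:linear}, the probability that the statistic at some node deviates from its conditional expectation by more than $a_0$ is at most $C_{q,\alpha}N(a_0\epsilon^2\sqrt k)^{-q}$. Since $\epsilon^2\sqrt k$ grows like a positive power of $N$, this is summable for large $q$. The Borel--Cantelli lemma completes the proof.
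\end{proof}

\subsection{Convergence of local averages}

\begin{theorem}\label{thm:average}
Suppose that $\epsilon\to0$ and $N\epsilon^{\max(n,4)}\to\infty$. Choose $h=h_N\to0$ such that $N\epsilon^4h^{2n}\to\infty$. Partition $M$, independently of the sample, into measurable cells of diameter $O(h)$ and measure at least $ch^n$. For $x\in M$, let $\overline S(x)$ be the mean of $\hS^*$ over the nodes in the cell that contains $x$, or zero if there are none. Then
\[
\sup_{x\in M}|\overline S(x)-S(x)|=O_{\mathbb P}\Big(h+\theta+\frac1{\sqrt{N\epsilon^4h^{2n}}}\Big),
\]
which tends to zero. The same holds with $\hS-c_nb_n(k)/\epsilon^2$ in place of $\hS^*$.
\end{theorem}

\begin{proof}
For a cell $U$, put $Y_U=(N\mu(U))^{-1}\sum_i\one_U(X_i)\hS^*(X_i)$. By Theorem \ref{thm:main} and the smoothness of $S$, we have $\E Y_U=S(x)+O(h+\theta)$ for all $x\in U$. Proposition \ref{prop:variance}, applied to $G''$ and to each half of $G'$, gives $\var Y_U\le C/(N\epsilon^4h^n)$. There are $O(h^{-n})$ cells, so
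\[
\E\max_U|Y_U-\E Y_U|^2\le\frac C{N\epsilon^4h^{2n}}.
\]
The number $N_U$ of nodes in $U$ is binomial, and the same argument gives
\[
\E\max_U\Big|\frac{N_U}{N\mu(U)}-1\Big|^2\le\frac C{Nh^{2n}}.
\]
Since $\overline S=Y_U\,N\mu(U)/N_U$ on each nonempty cell, the claim follows. For the last statement, apply Proposition \ref{prop:variance} to $G$ itself.
\end{proof}

In particular, local averages of the unmodified statistic $\hS$ recover $S$ up to a single additive constant.

\begin{remark}\label{rem:cells}
If $k/\log N\to\infty$, as it does for every $\alpha<1/n$, then the cells can be computed from the weighted graph. Take $h\ge\epsilon$ and set aside half of the nodes. With probability tending to one, every point of $M$ is within $\epsilon/8$ of these reserved nodes, by a union bound over a net. The shortest-path metric $d'$ of the graph that they induce then satisfies $d_M\le d'\le2d_M$ \cite[Theorem 2]{bslt}.

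Choose a maximal $h$-separated set of centers for $d'$, and assign each reserved node to its $d'$-nearest center. Assign every other point of $M$ to the cell of its nearest reserved node. For a node of $G$, this is simply its nearest reserved neighbor. The cell of a center $p$ lies in $B^M(p,2h)$. It contains $B^M(p,h/10)$, because the reserved node nearest to a point of that ball has $d'$-distance at most $2h/5$ from $p$. Theorem \ref{thm:average} now applies to the graph on the other half of the nodes. The resulting estimator uses only the weighted graph and the numbers $n,\epsilon,h$.
\end{remark}

\section{Conclusions}

The scalar Ollivier-Ricci curvature of a random geometric graph responds to scalar curvature with the same coefficient $1/(2(n+2)^2)$ at every diverging mean degree. Sparsity adds a flat offset and a centered fluctuation. A comparison of two subgraphs removes the offset, and averaging over nodes removes the fluctuation. In dimensions $n\ge4$, this extends the range $\alpha<1/(6n)$ of \cite{hb} to $\alpha<1/n$. For $\alpha>1/n$, a typical node has no edges.

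Several questions remain. For $n=2,3$, Theorem \ref{thm:main} holds for all $\alpha<1/n$, but Theorem \ref{thm:average} covers only $\alpha<1/4$, and we do not claim that this is optimal. We have not optimized the exponent in $\theta$. As in \cite{hb}, we assume uniform sampling and exact geodesic edge weights. The thresholds in Theorem \ref{thm:pointwise} are sharp for the two statistics considered; they are not lower bounds for arbitrary curvature estimators.

\appendix
\section{Technical Details}\label{sec:appendix}

We prove Proposition \ref{prop:offset}. The upper bound uses the fact that transport between translates is insensitive to small displacements at first order; compare Manole and Niles-Weed \cite{mnw}. We combine it with a standard dyadic matching (see \cite{wb}), which we refine only in the directions orthogonal to the edge, and with paths in thin cylinders as in \cite{dmpp}.

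Work in the flat geometry. Let $\cP$ be a Poisson process of intensity $k/v_n$ on $\Omega$. For $0<|y|\le1$, put
\[
\cX=\cP\cup\{0,y\},\qquad\cA=\{y\}\cup(\cP\cap B(0,1)),\qquad\cB=\{0\}\cup(\cP\cap B(y,1)).
\]
Let $v=y/|y|$, and write $w^\perp$ for the component of $w$ orthogonal to $v$. If $m_\cA,m_\cB$ are the barycenters, then $W=\ip v{m_\cB-m_\cA}+\mathcal E_y$, where
\[
\mathcal E_y=\min_\pi\int\big(D_\cX(a,b)-\ip v{b-a}\big)\,d\pi(a,b)\in[0,10]
\]
and $\pi$ ranges over couplings of $\mu_\cA$ and $\mu_\cB$.

\begin{lemma}\label{lem:A1}
We have
\[
b_n(k)=-\int|y|\;\E\Big[\frac k{|\cA|}\mathcal E_y\Big]\,d\nu_0(y)+O(1/k).
\]
\end{lemma}

\begin{proof}
The Mecke equation gives $b_n(k)=\int|y|\,\E[\frac k{|\cA|}(Y-\mathcal E_y)]\,d\nu_0(y)$, where $Y=\ip v{m_\cA-(m_\cB-y)}$. The variable $|\cA|-1$ is Poisson with mean $k$. Given its value, the points of $\cA\setminus\{y\}$ are independent with law $\nu_0$. Hence $|\E m_\cA|$ and $\E|m_\cA|^2$ are $O(1/k)$, and the same holds for $m_\cB-y$. Thus $\E Y$ and $\E Y^2$ are $O(1/k)$. Since $\E(k/|\cA|-1)^2=O(1/k)$, the Cauchy--Schwarz inequality gives $\E[kY/|\cA|]=O(1/k)$.
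\end{proof}

\begin{lemma}\label{lem:A2}
We have $\E[\frac k{|\cA|}\mathcal E_y]\le C|y|^{-3/2}k^{-\beta}\log^4k$.
\end{lemma}

\begin{proof}
Since $|\cA|\ge k/2$ except with probability $e^{-ck}$, it suffices to bound $\E\mathcal E_y$.

We first replace $D_\cX$ by the Euclidean distance. Let $r=(k^{-1}\log^2k)^{1/(n-1)}$. For $a\in\cA$ and $b\in\cB$ with $1<|a-b|\le3$, cut the segment $ab$ into $11$ equal pieces. Consider the cylinders of radius $r$ about the five even-numbered pieces. Each has expected count at least $c\log^2k$. By the Mecke equation, the expected number of pairs with an empty cylinder is $O(k^2e^{-c\log^2k})$. If none is empty, choose one point in each cylinder. Every step of the resulting path advances between $1/11$ and $9/11$ along the segment and moves at most $2r$ across it. It is therefore very likely that $D_\cX(a,b)\le|a-b|+Cr^2$ for all $a\in\cA$ and $b\in\cB$. Note that $r^2\le k^{-\beta}\log^4k$.

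We now construct a coupling. Let $\mu'$ be the translate of $\mu_\cB$ by $-y$. Choose $J$ with $2^{J(n-1)}$ comparable to $k$. For $0\le j\le J$, let $\mathcal Q_j$ be nested partitions of $\R^n$ into boxes with side $|y|/2$ in the direction $v$ and side $2^{-j}$ in the other directions. At most $C2^{j(n-1)}/|y|$ boxes of $\mathcal Q_j$ meet the unit ball. Comparing both measures with $\nu_0$ and using the Cauchy--Schwarz inequality, we find that
\[
T_j:=\frac12\sum_{E\in\mathcal Q_j}|\mu_\cA(E)-\mu'(E)|\qquad\text{satisfies}\qquad\E T_j\le C\Big(\frac{2^{j(n-1)}}{|y|k}\Big)^{1/2}.
\]
Match as much mass as possible within the boxes of $\mathcal Q_J$, then as much of the remainder as possible within those of $\mathcal Q_{J-1}$, and so on. After stage $j$ the unmatched mass is $T_j$. At the end, match what is left arbitrarily. If $a$ and $b-y$ share a box of $\mathcal Q_j$, then $w=b-a$ has $\ip vw\ge|y|/2$, so
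\begin{equation}\label{eq:perp}
|w|-\ip vw=\frac{|w^\perp|^2}{|w|+\ip vw}\le\frac{C4^{-j}}{|y|}.
\end{equation}
The expected integral of $|w|-\ip vw$ under this coupling is therefore at most
\[
\frac C{|y|}\Big(4^{-J}+\sum_{j=0}^J4^{-j}\E T_j\Big)\le\frac C{|y|^{3/2}}\Big(k^{-2/(n-1)}+k^{-1/2}\sum_{j=0}^J2^{j(n-5)/2}\Big)\le\frac{Ck^{-\beta}\log k}{|y|^{3/2}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:A3}
If $|y|\ge1/2$, then $\E[\frac k{|\cA|}\mathcal E_y]\ge ck^{-2/(n-1)}$.
\end{lemma}

\begin{proof}
For $|w|\le3$, the identity in \eqref{eq:perp} gives $|w|-\ip vw\ge|w^\perp|^2/6$. Hence
\[
\mathcal E_y\ge\frac1{6|\cA|}\sum_{a\in\cA}\min_{b\in\cB}|(b-a)^\perp|^2.
\]
Let $r=c_1k^{-1/(n-1)}$, and let $E$ be the set of $a\in B(0,1)\setminus B(y,1)$ with $|a^\perp|>r$. Its volume is bounded below. Inserting a point of $E$ does not change $\cB$, so the Mecke equation gives
\[
\E\Big[\frac k{|\cA|}\mathcal E_y\Big]\ge\frac1{6v_n}\int_E\E\Big[\frac{k^2}{(|\cA|+1)^2}\min_{b\in\cB}|(b-a)^\perp|^2\Big]da.
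\]
For $a\in E$, the expected number of $b\in\cB$ with $|(b-a)^\perp|\le r$ is at most $Ckr^{n-1}$, which is below $1/4$ if $c_1$ is small. Also $|\cA|+1\le2k$ with probability at least $3/4$. The integrand is thus at least $r^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:offset}]
The upper bound follows from Lemmas \ref{lem:A1} and \ref{lem:A2}, since $|y|^{-1/2}$ is $\nu_0$-integrable. Lemmas \ref{lem:A1} and \ref{lem:A3} give $b_n(k)\le-ck^{-2/(n-1)}+C/k$, and the first term dominates when $n\ge4$.
\end{proof}

\end{document}
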